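# Inferring Graphs from Threshold Cascades: A Network Is Harder than Its Hardest Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Network Inference is usually analyzed one node at a time, although all nodes must be learned from the same cascades. We ask what this sharing costs, for linear threshold and logistic cascades whose thresholds vary across nodes. In a graph with $m$ nodes and in-degree $s$, any one node can be learned from $O(s\log m)$ measurements. We show that the whole graph requires $\Theta(s^{3/2}\log m)$, even when the sources are chosen adaptively. Adaptivity does help when out-degrees are at most $D\ge s$ and any two nodes have boundedly many common parents. The optimal number of measurements is then $s\min\{D^{1/3},s^{1/2}\}\log m$, up to a factor $O(\log s)$ which becomes a constant when the thresholds are spread out. In particular, for $D=s$, adaptivity lowers the exponent of $s$ from $3/2$ to exactly $4/3$.

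## 1. Introduction

A cascade reveals something about the graph on which it spreads, and the *Network Inference problem* asks how many cascades determine that graph. Pouget-Abadie and Horel (2015) cast this problem as sparse recovery in a generalized linear model. Their likelihood splits into one term per node, so they study a single node with $s$ parents. Under a restricted eigenvalue condition, they recover these parents from $O(s\log m)$ measurements.

The computation splits over the nodes, but the experiment does not. Every node sees the same sources, and sources which are informative for one node may be useless for another. This leads to a question which, to our knowledge, has not been asked:

> *Can a network be learned from as few cascades as its hardest node?*

We study it for two models from that paper, the linear threshold model and logistic cascades. A node with $s$ parents is informative only when its input is within about $\sqrt s$ of its threshold. A random source set therefore serves about a $1/\sqrt s$ fraction of the possible thresholds. A learner who already knows some edges could try to bring many nodes close to their thresholds at once. Our question thus includes, for these models, the one with which Pouget-Abadie and Horel conclude: the value of choosing the sources adaptively.

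Our contributions are as follows.

- We show that the whole graph costs a factor $\Theta(\sqrt s)$ more than its hardest node. Without a bound on out-degrees, neither adaptivity nor knowledge of the thresholds removes this factor.
- We give an adaptive algorithm using $O(sD^{1/3}\log s\log m)$ cascades when out-degrees are at most $D$ and parent sets have bounded overlaps. It does not know the weights or the thresholds. For spread thresholds, it uses $O(sD^{1/3}\log m)$.
- We prove a lower bound of $\Omega(s\min\{D^{1/3},s^{1/2}\}\log m)$ against all adaptive learners. Non-adaptive learners need $\Omega(s^{3/2}\log m)$ already for $D=s$.

After reviewing related work, we describe the model in Section 2 and the algorithms in Section 3. Section 4 gives the lower bound and Section 5 lists what remains open. The proofs are in the Appendix.

**Related Work.** Netrapalli and Sanghavi (2012), Abrahao et al. (2013) and Daneshmand et al. (2014) recover independent cascade networks from $\mathrm{poly}(s)\log m$ cascades with random sources. The guarantee of Pouget-Abadie and Horel (2015) covers logistic cascades. It carries a factor $\gamma^{-2}$, where the restricted eigenvalue $\gamma$ depends on the node and on the sources, so it does not conflict with our lower bound.

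For threshold dynamics, Narasimhan et al. (2015) and Chistikov et al. (2026) study PAC learning. Chistikov et al. (2024) learn majority networks exactly from polynomially many interventions. Akutsu et al. (1999) identify Boolean networks from $O(\log m)$ random transitions, with a constant exponential in $s$.

Learning one threshold node with unit weights is *threshold group testing* (Damaschke, 2006). Cheng et al. (2022) show that $\Theta(s\log m)$ tests are necessary and sufficient for a known threshold in the sparse regime. See van der Hofstad et al. (2026) and Coja-Oghlan et al. (2026) for sharp constants. These works concern one hidden set, to which the tests can be tuned.

Varying the seeding rate and decoding by correlation are ideas from the fingerprinting codes of Tardos (2003). The exponent $3/2$ has been observed there for particular attacks (Laarhoven, 2015), and we claim no novelty for our non-adaptive design. Our adaptive algorithm uses the classical complex Riesz product (Salem and Zygmund, 1947). The principle that a variable can favor each of its $d$ constraints by $1/\sqrt d$ also underlies Barak et al. (2015). The new ingredients are the use of this principle to design cascades, the sweep of Section 3.3, and the adaptive lower bound.

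## 2. Model

Let $V$ be a set of $m$ nodes and let $\Theta_{i,j}\ge0$ be the weight of the edge $(i,j)$, with $\Theta_{j,j}=0$. Node $j$ has weight vector $\theta_j=(\Theta_{i,j})_i$ and parent set $S_j=\{i:\Theta_{i,j}>0\}$. We write $\theta_j(A)=\sum_{i\in A}\Theta_{i,j}$ and $w_j=\theta_j(V)$.

We fix $\alpha\in(0,1/4]$. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $\alpha$. Logarithms are natural.

### 2.1 Threshold Cascade Models

**Definition 1.** In a *threshold network*, every nonzero weight lies in $[\alpha,1]$. Each node $j$ with parents has a threshold $t_j=\tau_jw_j$, where $\tau_j\in[\alpha,1-\alpha]$, and one of the two inverse link functions

$$
f_j(z)=\mathbf 1\{z\ge t_j\}\quad\text{(LT)},\qquad\qquad f_j(z)=\frac1{1+e^{t_j-z}}\quad\text{(LOG)}.
$$

A node without parents has $f_j=0$. The network has *parameters* $(s,D,\lambda)$ if in-degrees are at most $s$, out-degrees are at most $D$, and two distinct nodes have at most $\lambda$ common parents. We always take $2\le s<m$, $D\ge s$ and $\lambda\ge1$.

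In one *measurement*, the learner chooses a source set $x\in\{0,1\}^V$. Each node $j$ independently draws $y_j\sim\mathrm{Bernoulli}(f_j(\theta_j\cdot x))$, and the learner sees $y_j$ whenever $x_j=0$. This is the first step of a cascade, so our upper bounds also bound the number of cascades.

A learner is *non-adaptive* if it chooses all source sets before seeing any response. Our algorithms know only $m$, $\alpha$ and the parameters.

Under (LT), an edge may have no effect at all. With weights $(1,1,1,\frac12)$ and threshold $2$, the last parent never matters. The next definition allows for this.

**Definition 2.** A nonempty set $H\subseteq S_j$ is *visible* if $j$ has the link (LOG) or if $\theta_j(H)\ge1$. An estimate $\hat S_j$ *recovers* $j$ if $\hat S_j\subseteq S_j$ and $S_j\setminus\hat S_j$ is a union of at most $16/\alpha$ sets, none of them visible.

For logistic nodes, and for (LT) nodes with unit weights, recovery means $\hat S_j=S_j$. For other (LT) nodes, fewer than $16/\alpha^2$ parents are missed, however large $s$ is.

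### 2.2 Examples

The Holme–Kim and Watts–Strogatz graphs used in experiments on this problem are designed to be clustered, and can have large $\lambda$. Sparse random graphs have small $\lambda$. An undirected graph of maximum degree $s$ with no 4-cycle has parameters $(s,s,1)$.

Our sharpest bound holds when the children of each node have diverse thresholds.

**Definition 3.** A network with parameters $(s,D,\lambda)$ is *spread* if:

1. every node has either no parents or at least $s/2$ parents;
2. for every node $i$ and every interval $I$ of length $s^{-1/3}$, at most $Ds^{-1/3}$ children $j$ of $i$ have $\tau_j\in I$.

For instance, let each node pick $s$ parents uniformly at random, with independent $\tau_j$ uniform in $[\frac14,\frac34]$. If $\log^2m\le s\le m^{1/7}$, Chernoff and union bounds show that this network is spread with $D=O(s)$ and $\lambda=2$, with probability tending to one.

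### 2.3 Estimation

We use two kinds of experiments.

**Batches.** A *batch* of size $n$ on $B\subseteq V$ consists of $n$ i.i.d. measurements. In each, the coordinates $(x_i)_{i\in B}$ are i.i.d. $\mathrm{Bernoulli}(p)$ and independent of the other coordinates. For $i\in B$ and $j\ne i$, we *declare* the edge $(i,j)$ if the average of

$$Z_{ij}=(x_i-p)(1-x_j)\,y_j$$

exceeds $\delta_n=\sqrt{20\log m/n}$. Writing $z=\sum_{l\ne i}\Theta_{l,j}x_l$, we have

$$
\mathbb E Z_{ij}=p(1-p)\,\mathbb E\big[(1-x_j)\big(f_j(z+\Theta_{i,j})-f_j(z)\big)\big],\tag{1}
$$

which is zero if $i\notin S_j$. Every algorithm outputs the set of declared edges.

**Probes.** A *probe* consists of $\lceil C\log m\rceil$ measurements with independent coordinates $x_i\sim\mathrm{Bernoulli}(q_i)$. For each $j$ with $q_j\le1-\alpha$, the average $\hat\pi_j$ of $(1-x_j)y_j/(1-q_j)$ is an unbiased estimate of $\pi_j=\mathbb Ef_j(\theta_j\cdot x)$.

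**Accuracy.** Let $\mathcal E$ be the event that every batch average is within $\delta_n$ of its mean and every probe average is within $1/6$ of its mean. Given the past, each average fails with probability at most $2m^{-10}$, by Hoeffding's inequality. Our algorithms run at most $m^2$ batches and probes, so $\mathbb P(\mathcal E)\ge1-1/m$.

On $\mathcal E$, no false edge is declared, and every pair with $\mathbb EZ_{ij}>2\delta_n$ is declared. Moreover, if $\theta_j\cdot x$ has mean $\mu$ and variance at most $\sigma^2$ in a probe, then on $\mathcal E$,

$$
\hat\pi_j\ge\tfrac12\ \Rightarrow\ \mu>t_j-4\sigma-2,\qquad\quad \hat\pi_j<\tfrac12\ \Rightarrow\ \mu<t_j+4\sigma+2.\tag{2}
$$

Indeed, if $\mu\le t_j-4\sigma-2$, Chebyshev's inequality gives $\pi_j\le\frac1{16}+e^{-2}<\frac13$. The other implication is symmetric.

## 3. Results

### 3.1 Main Theorem

We first record what independent seeding achieves.

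**Proposition 1.** *In any threshold network with in-degrees at most $s$, each of the following can be done with probability at least $1-1/m$:*

*(a) recovering one prescribed node from $O(s\log m)$ adaptive measurements;*

*(b) recovering all nodes from $O(s^{3/2}\log m)$ non-adaptive measurements.*

Our main algorithmic result improves on (b).

**Theorem 1.** *For threshold networks with parameters $(s,D,\lambda)$, there is a polynomial-time adaptive algorithm which uses*

$$O\big(s\,(\lambda D)^{1/3}\log s\,\log m\big)$$

*measurements and has the following guarantee. For every $J\subseteq V$, it recovers all nodes of $J$ with probability at least $1-\frac1m-|J|e^{-\sqrt s}$.*

*For spread networks, $O(s(\lambda D)^{1/3}\log m)$ measurements suffice, with $e^{-s^{1/4}}$ in place of $e^{-\sqrt s}$.*

Thus the expected fraction of unrecovered nodes is at most $1/m+e^{-\sqrt s}$, for every $s$. Taking $J=V$ gives the whole graph.

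**Corollary 1.** *Let $D=O(s)$, $\lambda=O(1)$ and $s\ge4\log^2m$. Then $O(s^{4/3}\log s\log m)$ adaptively chosen cascades recover every node with probability at least $1-2/m$. For spread networks with $s\ge16\log^4m$, the factor $\log s$ can be dropped.*

Both upper bounds rely on the fact that a node near its threshold is sensitive to its parents.

**Lemma 1.** *Consider a node with weights $\theta_1,\dots,\theta_d\in[\alpha,1]$ of sum $w$, and a link $f$ of type (LT) or (LOG) with threshold $u\in(0,w]$. Let the $x_l$ be i.i.d. $\mathrm{Bernoulli}(p)$, where $p\in[\alpha,1-\alpha]$ and $|u-pw|\le A\sqrt d$. Then every inclusion-minimal visible set $H$ has $|H|\le\lceil1/\alpha\rceil$, and*

$$
\sum_{i\in H}\mathbb E\Big[f\Big(\theta_i+\sum_{l\ne i}\theta_lx_l\Big)-f\Big(\sum_{l\ne i}\theta_lx_l\Big)\Big]\ge\frac{c(\alpha,A)}{\sqrt d}.
$$

### 3.2 Steering

The next lemma lets one random source set present different seeding rates to different nodes. Each node $j$ gets the rates it needs whenever its own random sign $\varepsilon_j$ equals $1$.

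**Lemma 2.** *Let $K\subseteq V$. For $i\in K$, let $q_i\in[\frac14,\frac34]$ and let $A_i$ be a set of children of $i$. Let $a_{ij}$ be real numbers, zero for $j\notin A_i$, with $\sum_ja_{ij}^2\le1/(256\lambda)$. Draw independent uniform signs $(\varepsilon_j)_{j\in V}$ and set*

$$
Q_i=q_i+\frac1{16}\operatorname{Im}\prod_{j\in A_i}\big(1+16\sqrt{-1}\,\varepsilon_ja_{ij}\big).
$$

*Then $Q_i\in[\frac18,\frac78]$. If, given the signs, the $x_i\sim\mathrm{Bernoulli}(Q_i)$ are independent, then for all $i\in K$ and $j\in V$,*

$$
\mathbb E[x_i\mid\varepsilon_j=1]=q_i+a_{ij},\qquad \operatorname{Var}\Big(\sum_{l\in K}\Theta_{l,j}x_l\,\Big|\,\varepsilon_j=1\Big)\le\frac{\theta_j(K)}2 .
$$

This suggests the cube root. Suppose $\lambda=1$ and we wish to serve all nodes with $\tau_j$ in a window of width $\delta$. A typical source has $\delta D$ such children, each needing a shift of order $\delta$. The constraint of Lemma 2 then reads $\delta^3D\lesssim1$, so about $D^{1/3}$ windows are needed.

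Two obstacles remain. Steering requires known edges, so we learn the graph in blocks of doubling size and steer with the blocks already learned. Also, the children of a source may crowd into one window, so we let each source move through the seeding rates at its own pace.

### 3.3 The Algorithm

If $s$ is below a constant depending on $\alpha$, or if $\lambda D\ge s^{3/2}$, Theorem 1 follows from Proposition 1(b). We assume from now on that neither holds.

**Blocks.** Let $r$ be the power of two in $[8/\alpha,16/\alpha)$ and $R$ the power of two in $[s^{1/3},2s^{1/3})$. Place each node independently and uniformly in one of $R$ *cells*. For each *level* $\beta\in\{1/R,2/R,4/R,\dots,1/r\}$, merge consecutive groups of $\beta R$ cells into $1/\beta$ *blocks*. The $r$ blocks of level $1/r$ are the *top blocks*.

**Stages.** A *stage* of level $\beta$ tests one block $B$ with the help of a union $K$ of four other blocks of that level. Put

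$$k=\beta s,\qquad \eta=\frac1{2\lceil\sqrt k\rceil}.$$

For each top block, list in order the blocks of level $\beta$ lying outside $K$, $B$ and that top block. The union of an initial segment of such a list, possibly empty, is a *background*. There are at most $r/\beta$ backgrounds.

In a measurement with background $F$, all nodes of $F$ are sources. Nodes of $B$ are sources independently with probability $\frac12$, and nodes outside $F\cup B\cup K$ are not sources. All batches are on $B$ and have size $\lceil C_1k\log m\rceil$, for a large constant $C_1$. There are two ways to choose the sources in $K$.

A *plain stage* runs one batch for each background and each $v\in\{\frac14,\frac14+\eta,\dots,\frac34\}$, seeding $K$ independently at rate $v$.

A *steered stage* runs the following procedure for each background $F$. Its probes seed $K$ independently at the current rates $q=(q_i)_{i\in K}$.

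> **Sweep.** Set $q_i=\frac14$ for all $i\in K$ and probe. The nodes $j\notin F$ with $\hat\pi_j<\frac12$ are *pending*. Then run $T$ *phases*, each as follows.
>
> 1. Set $A_i=\emptyset$ for all $i\in K$. At any time, call $i$ *free* if $q_i<\frac34$ and $\sum_{j\in A_i}(q_i+\eta-q_i^j)^2\le1/(256\lambda)$.
> 2. While some node is free, add $\eta$ to $q_i$ for all free $i$ simultaneously, and probe. After each probe, every pending $j$ with $\hat\pi_j\ge\frac12$ *crosses*. It stops being pending, we record $q^j=q$, and we add $j$ to $A_i$ for each $i\in K$ such that $(i,j)$ has been declared.
> 3. Run one batch, seeding $K$ as in Lemma 2 with $a_{ij}=q_i^j-q_i$ for $j\in A_i$.

We take $T=\lceil7(\lambda D)^{1/3}\rceil$ in general, and $T=\lceil16(\lambda\beta D)^{1/3}\rceil$ for spread networks. The next lemma justifies these choices.

**Lemma 3.** *Each phase contains at most $\lceil\sqrt k\rceil$ probes, and $\sum_ja_{ij}^2\le1/(256\lambda)$ in step 3. If at most $D'\ge1$ nodes enter $A_i$ during the sweep and $T\ge(256\lambda D')^{1/3}$, then $q_i=\frac34$ at the end of the sweep.*

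**Schedule.** The full algorithm has four steps.

1. Run the algorithm of Proposition 1(b) with degree bound $\lceil s^{8/9}\rceil$.
2. At level $1/R$, test each of blocks $1$–$4$ by a plain stage, with $K$ the union of blocks $5$–$8$.
3. For $\beta=1/R,2/R,4/R,\dots,1/r$ in turn, test each of blocks $5$–$8$ by a steered stage, with $K$ the union of blocks $1$–$4$.
4. Test every top block $B$ by a steered stage, with $K$ the union of the first four top blocks other than $B$.

Blocks $1$–$8$ of one level make up blocks $1$–$4$ of the next. Hence, in every steered stage, $K$ is covered by blocks tested earlier.

## 4. A Lower Bound

Say that a learner *succeeds* on a class of networks if, for each network in the class, each node is recovered with probability at least $3/4$. This is a weak requirement, which our algorithms for the whole graph meet once $s$ is large.

**Theorem 2.** *There are absolute constants $s_0,c>0$ such that the following holds for $s_0\le s\le D\le m^{1/4}$. Consider the spread networks with parameters $(s,D,1)$, unit weights, and a fixed type of link. A learner which succeeds on this class with $n$ measurements has*

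$$n\ge c\,s\min\{D^{1/3},s^{1/2}\}\log m .$$

*If it is non-adaptive, then $n\ge c\,s^{3/2}\log m$.*

The thresholds in the proof are fixed in advance, so knowing them does not help. The hard networks have two layers. Under (LT), nothing after the first step of a cascade is then informative, and the bounds hold for the number of entire cascades.

The proof compares the responses with those predicted from the number of sources alone. Departures from this prediction are unlikely under a random graph, and the learner has only exponentially many source sets to choose from. As a result, even a learner who knew the graph could not make the responses carry much entropy.

**Corollary 2.** *For $s_0\le s\le D\le m^{1/4}$ and $\lambda=O(1)$, the optimal number of measurements for spread networks is*

$$
\Theta\big(s^{3/2}\log m\big)\ \text{ non-adaptively},\qquad\Theta\big(s\min\{D^{1/3},s^{1/2}\}\log m\big)\ \text{ adaptively}.
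$$

*Without the spread assumption, the first bound is unchanged and the second holds up to a factor $O(\log s)$. For all threshold networks with in-degrees at most $s$, where $s_0\le s\le m^{1/6}$, the optimum is $\Theta(s^{3/2}\log m)$ with or without adaptivity.*

This follows from Proposition 1(b) and Theorems 1 and 2, with $D=s^{3/2}$ for the last claim. Comparing with Proposition 1(a) answers the question of the introduction in the negative.

## 5. Future Work

Three gaps remain in the adaptive bounds. We do not know whether the factor $\log s$ is needed when the thresholds are not spread. For graphs of maximum degree $s$ with arbitrary overlaps, we only place the exponent between $4/3$ and $3/2$. Finally, when $s<4\log^2m$, Theorem 1 may leave a small fraction of nodes unrecovered, and recovering all of them might cost more.

Our constants are large, and we have not evaluated the algorithm experimentally. It would also be natural to let the fractions $\tau_j$ approach $0$ or $1$.

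## References

Abrahao, B., Chierichetti, F., Kleinberg, R., and Panconesi, A. Trace complexity of network inference. *KDD*, 2013.

Akutsu, T., Miyano, S., and Kuhara, S. Identification of genetic networks from a small number of gene expression patterns under the Boolean network model. *Pacific Symposium on Biocomputing*, 1999.

Barak, B., et al. Beating the random assignment on constraint satisfaction problems of bounded degree. *APPROX/RANDOM*, 2015.

Cheng, X., Jaggi, S., and Zhou, Q. Generalized group testing. *AISTATS*, 2022. arXiv:2102.10256.

Chistikov, D., Estrada, L., Paterson, M., and Turrini, P. Learning a social network by influencing opinions. *AAMAS*, 2024.

Chistikov, D., Estrada, L., Paterson, M., and Turrini, P. On the limits of PAC learning of networks from opinion dynamics. arXiv:2605.15033, 2026.

Coja-Oghlan, A., van der Hofstad, R., Krieg, L., Müller, N., Riddlesden, C., and Scheftelowitsch, O. Algorithms for threshold group testing. arXiv:2606.27127, 2026.

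Damaschke, P. Threshold group testing. In *General Theory of Information Transfer and Combinatorics*, 2006.

Daneshmand, H., Gomez-Rodriguez, M., Song, L., and Schölkopf, B. Estimating diffusion network structures: Recovery conditions, sample complexity & soft-thresholding algorithm. *ICML*, 2014.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

van der Hofstad, R., Müller, N., and Riddlesden, C. An information-theoretic analysis of threshold group testing. arXiv:2606.11353, 2026.

Laarhoven, T. Asymptotics of fingerprinting and group testing: Tight bounds from channel capacities. *IEEE Trans. Inf. Forensics Security*, 2015.

Lubell, D. A short proof of Sperner's lemma. *J. Combin. Theory*, 1966.

Narasimhan, H., Parkes, D. C., and Singer, Y. Learnability of influence in networks. *NIPS*, 2015.

Netrapalli, P. and Sanghavi, S. Learning the graph of epidemic cascades. *SIGMETRICS*, 2012.

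Pouget-Abadie, J. and Horel, T. Inferring graphs from cascades: A sparse recovery framework. *ICML*, 2015. arXiv:1505.05663.

Salem, R. and Zygmund, A. On lacunary trigonometric series. *Proc. Natl. Acad. Sci. USA*, 1947.

Tardos, G. Optimal probabilistic fingerprint codes. *STOC*, 2003.

## 6. Appendix

### 6.1 Proofs of Section 3

**Proof of Lemma 1.** Under (LOG), $H$ is a singleton. Under (LT), minimality gives $|H|\le\lceil1/\alpha\rceil$ and $1\le\theta(H)<2$. Let $g=\max\{1,\theta(H)\}$ and $I=[u-g,u)$. For $z\in I$,

$$f(z+\theta(H))-f(z)\ge\alpha/6 .$$

Indeed, under (LT) this difference is $1$, and under (LOG) we have $f'\ge1/6$ on $[u-1,u+1]$.

Write $H=\{i_1,\dots,i_h\}$ and $W=\sum_{l\notin H}\theta_lx_l$. In the term of the sum indexed by $i_a$, restrict to the event that the sources in $H\setminus\{i_a\}$ are exactly $i_1,\dots,i_{a-1}$. This event has probability at least $\alpha^h$ and is independent of $W$. The resulting nonnegative differences telescope, so the sum is at least $\alpha^h(\alpha/6)\,\mathbb P(W\in I)$.

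We bound this probability using a random chain, as in Lubell (1966). Order the $d'=d-h$ remaining weights uniformly at random, and let $W_\ell$ be the sum of the first $\ell$. Let $\ell^*$ be the first $\ell\ge0$ with $W_\ell\ge u-g$. It exists because $W_{d'}=w-\theta(H)\ge u-g$. Since $W_0=0<u$ and the increments are at most $g$, we have $W_{\ell^*}\in I$. With $b$ the $\mathrm{Binomial}(d',p)$ mass function,

$$\mathbb P(W\in I)=\sum_\ell b(\ell)\,\mathbb P(W_\ell\in I)\ge\mathbb E\,b(\ell^*).$$

As $b(\ell)\ge\alpha^d$ for $0\le\ell\le d'$, we may assume that $d$ is large in terms of $\alpha$ and $A$.

Let $\bar\theta\ge\alpha$ be the average remaining weight. Then $\mathbb EW_\ell=\ell\bar\theta$, $\operatorname{Var}W_\ell\le d$, and $|u-g-pd'\bar\theta|\le A\sqrt d+2$. Set $A'=(A+5)/\alpha$ and

$$\ell_-=\lfloor pd'-A'\sqrt d\rfloor,\qquad\ell_+=\lceil pd'+A'\sqrt d\rceil .$$

The means of $W_{\ell_-}$ and $W_{\ell_+}$ lie at least $3\sqrt d$ below and above $u-g$, respectively. By Chebyshev's inequality, $\ell_-<\ell^*\le\ell_+$ with probability at least $7/9$. In this range, Stirling's formula gives $b(\ell)\ge c(\alpha,A)/\sqrt d$. ∎

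**Proof of Proposition 1.** Take a grid of at most $\sqrt s+2$ points in $[\alpha,1-\alpha]$, containing both endpoints, with spacing at most $1/\sqrt s$. We work on $\mathcal E$.

(b) For each grid point $p$, run a batch on $V$ of rate $p$ and size $\lceil Cs\log m\rceil$. If $j$ has $d$ parents, with $1\le d\le s$, some grid point has $|t_j-pw_j|\le w_j/\sqrt s\le\sqrt d$. By Lemma 1 and (1), every visible set then contains an $i$ with $\mathbb EZ_{ij}\ge c/\sqrt s$. For large $C$ this edge is declared, so the set of undeclared parents is not visible. This argument uses the degree bound only for $j$ itself.

(c.f. (a)) To recover one node $j$, probe every grid point. Let $p$ be the first with $\hat\pi_j\ge\frac12$, or $p=1-\alpha$ if there is none. Apply (2) with $\sigma=\sqrt d/2$ at $p$ and at its predecessor, using $\tau_j\in[\alpha,1-\alpha]$ at the endpoints. This gives $|t_j-pw_j|\le5\sqrt d$. One batch at rate $p$ now recovers $j$ as above, which proves (a). ∎

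**Proof of Lemma 2.** The product has modulus $\prod_j(1+256a_{ij}^2)^{1/2}\le e^{1/2}<2$, so $|Q_i-q_i|\le\frac18$.

Expand $Q_i-q_i=\sum_Pc_{i,P}\prod_{l\in P}\varepsilon_l$. The coefficient $c_{i,P}$ vanishes unless $P\subseteq A_i$ and $|P|$ is odd, in which case it equals $\pm\frac1{16}\prod_{l\in P}16a_{il}$. In particular $c_{i,\{j\}}=a_{ij}$, which gives the conditional mean. Also,

$$\sum_Pc_{i,P}^2\le\frac{e^{1/\lambda}-1}{256}\le\frac1{128\lambda}.$$

After setting $\varepsilon_j=1$, the coefficient of a nonempty $P\not\ni j$ becomes $c'_{i,P}=c_{i,P}+c_{i,P\cup\{j\}}$. By parity, at most one of these two terms is nonzero. Hence $\sum_{P\neq\emptyset}(c'_{i,P})^2\le1/(128\lambda)$.

Fix such a $P$ and some $l\in P$. If $\Theta_{i,j}c'_{i,P}\ne0$, then $i$ is a common parent of $j$ and $l$, so there are at most $\lambda$ such $i$. By Parseval's identity and Cauchy–Schwarz,

$$
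\operatorname{Var}\Big(\sum_{i\in K}\Theta_{i,j}Q_i\,\Big|\,\varepsilon_j=1\Big)=\sum_{P\ne\emptyset}\Big(\sum_i\Theta_{i,j}c'_{i,P}\Big)^2\le\lambda\sum_i\Theta_{i,j}^2\sum_{P\neq\emptyset}(c'_{i,P})^2\le\frac{\theta_j(K)}{128}.
$$

Drawing the $x_i$ given the signs adds at most $\theta_j(K)/4$ to the variance. ∎

**Proof of Lemma 3.** The inequality $\sum_{j\in A_i}(q_i-q_i^j)^2\le1/(256\lambda)$ is preserved when a free node moves. It is also preserved when a node enters $A_i$, since the new term is zero.

A node which is not free stays so until the phase ends. A node which moves in the last iteration of a phase has therefore moved in all of them. So there are at most $1/(2\eta)=\lceil\sqrt k\rceil$ iterations.

Suppose that $q_i<\frac34$ after $T$ phases. Let $\Delta_\ell$ be the increase of $q_i$ during phase $\ell$, and let $n_\ell$ be the size of $A_i$ at the end of that phase. Node $i$ is free when a phase starts, so $\Delta_\ell\ge\eta$. It is not free when the phase ends, so

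$$\frac1{256\lambda}<n_\ell(\Delta_\ell+\eta)^2\le n_\ell(2\Delta_\ell)^2 .$$

Each node crosses at most once, so $\sum_\ell n_\ell\le D'$. Also $\sum_\ell2\Delta_\ell\le1$. Hölder's inequality now gives

$$\frac T{(256\lambda)^{1/3}}<\sum_\ell n_\ell^{1/3}(2\Delta_\ell)^{2/3}\le (D')^{1/3},$$

contradicting the assumption on $T$. ∎

**Proof of Theorem 1.** Recall that $s$ is large in terms of $\alpha$, and that $\lambda D<s^{3/2}$.

*Number of measurements.* Step 1 of the schedule uses $O(s^{4/3}\log m)$ measurements. A plain stage uses $O(\beta^{-1}\sqrt k\cdot k\log m)$, which is also $O(s^{4/3}\log m)$ because $k=s/R\le s^{2/3}$. By Lemma 3, a steered stage uses $O(\beta^{-1}Tk\log m)=O(sT\log m)$.

There are $O(1)$ stages at each of $O(\log s)$ levels. Since $D\ge s$, this gives the general bound. For spread networks, $T=O((\lambda\beta D)^{1/3})$ and the sum over levels is geometric. The same count shows that there are at most $Cs^{3/2}\log s\le m^2$ batches and probes. All computations take polynomial time.

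*Balanced nodes.* We work on $\mathcal E$, so all declared edges are true edges. Step 1 recovers the nodes with at most $s^{8/9}$ parents. Fix a node $j$ with more parents, and drop the index $j$ from $\theta_j,w_j,t_j$.

Call $j$ *balanced* if the weight of its parents in every cell lies between $\frac78w/R$ and $\frac98w/R$. By Chernoff's bound, this fails with probability at most

$$2R\,e^{-w/(192R)}\le2R\,e^{-\alpha s^{5/9}/384}\le e^{-\sqrt s}.$$

Assume that $j$ is balanced, and consider first the general choice of $T$. We prove the following by induction over the stages.

> **Claim.** After a stage which tests $B$, the set of undeclared parents of $j$ in $B$ is not visible.

Step 4 tests $r<16/\alpha$ blocks covering $V$, so the Claim implies that $j$ is recovered.

*A good background.* Fix a stage and let $\kappa=\beta w$. Then $\alpha s^{5/9}/2\le\kappa\le k$, and every block of level $\beta$ has weight in $[\frac78\kappa,\frac98\kappa]$. With background $F$ and rates $q$ on $K$, the mean input of $j$ is

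$$\mu_F(q)=\theta(F)+\tfrac12\theta(B)+\sum_{i\in K}\Theta_{i,j}q_i .$$

A scalar argument will denote a constant vector $q$.

Consider the nested backgrounds associated with the top block containing $j$. None of them contains $j$. The empty one has $\mu_F(\frac12)\le3w/r\le t$. The largest has $\mu_F(\frac12)\ge\theta(F)\ge(1-7/r)w\ge t$. Consecutive ones differ in weight by at most $\frac98\kappa$. So one of them, which we now call $F$, has $|\mu_F(\frac12)-t|\le\frac9{16}\kappa$. Since $\theta(K)\ge\frac72\kappa$,

$$\mu_F(\tfrac14)\le t-\tfrac5{16}\kappa,\qquad\mu_F(\tfrac34)\ge t+\tfrac5{16}\kappa.\tag{3}$$

Raising any set of rates by $\eta$ changes $\mu_F$ by at most $\eta\,\theta(K)\le3\sqrt\kappa$.

*A good batch.* Let $U=\sum_{i\notin B}\Theta_{i,j}x_i$. We show that some batch with background $F$ satisfies

$$\mathbb P\big(|U+\tfrac12\theta(B)-t|\le12\sqrt\kappa\big)\ge\tfrac38.\tag{4}$$

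In a plain stage, (3) gives a grid value $v$ with $|\mu_F(v)-t|\le3\sqrt\kappa$. Since $\operatorname{Var}U\le\frac98\kappa$, Chebyshev's inequality gives (4).

In a steered stage, the input of $j$ has variance at most $\sigma^2=\frac{45}{32}\kappa$ in every probe, and $4\sigma+2\le5\sqrt\kappa$. By (2) and (3), $j$ is pending after the first probe. By Lemma 3 with $D'=D$, every parent of $j$ in $K$ reaches the rate $\frac34$. By (2) and (3) again, $j$ crosses during the sweep. Applying (2) to the probe at which it crosses and to the preceding probe gives

$$|\mu_F(q^j)-t|\le8\sqrt\kappa .$$

Consider the batch which ends the phase in which $j$ crosses, and condition on $\varepsilon_j=1$. By Lemma 2, $x_i$ has mean $q_i^j$ for every declared parent $i\in K$ of $j$. The set $K$ is covered by $O(\log s)$ blocks tested earlier. By induction, it contains only $O(\log s)\le\sqrt\kappa$ undeclared parents of $j$.

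The conditional mean of $U+\frac12\theta(B)$ is therefore within $9\sqrt\kappa$ of $t$. By Lemma 2, its conditional variance is at most $\frac94\kappa$. The event in (4) thus has conditional probability at least $\frac34$, and (4) follows.

*Detection.* Let $H\subseteq S_j\cap B$ be a minimal visible set, and let $d=|S_j\cap B|$. Then $\frac78\kappa\le d\le2k/\alpha$.

Condition on a value of $U$ as in (4). As a function of its parents in $B$, node $j$ has threshold $u=t-U$. This threshold lies in $(0,\theta(B)]$ and satisfies $|u-\frac12\theta(B)|\le13\sqrt d$, so Lemma 1 applies.

Since $j\notin F$, we have $x_j=0$ with probability at least $\frac18$, given the signs and all other coordinates. Combining (1), (4) and Lemma 1 yields

$$\sum_{i\in H}\mathbb EZ_{ij}\ge c/\sqrt k .$$

For $C_1$ large enough, some element of $H$ is therefore declared. This proves the Claim and the first part of the theorem.

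*Spread networks.* The value of $T$ was used only to ensure that the parents of $j$ in $K$ reach the rate $\frac34$. By Lemma 3, it now suffices to show that each of them has at most $16\beta D$ children crossing in any sweep of level $\beta$.

Let $\varphi(F)$ be the fraction of the cells which make up the background $F$. Call a node $l$ *typical* if it is balanced and $|\theta_l(F)-\varphi(F)w_l|\le w_l/R$ for every background $F$ of the schedule. There are $O(R)$ such backgrounds, each given by a fixed list of cells. If $l$ has parents, then $w_l\ge\alpha s/2$. By Hoeffding's inequality, each of these conditions fails with probability at most

$$2e^{-2w_l/R^2}\le2e^{-\alpha s^{1/3}/4}.$$

At most $sD\le s^{5/2}$ nodes share a parent with $j$, counting $j$ itself. With probability at least $1-e^{-s^{1/4}}$, all of them are typical.

Suppose a typical node $l$ crosses in the sweep with background $F$. Then $\pi_l\le\frac23$ in one probe and $\pi_l\ge\frac13$ in another. Its input always lies between $\theta_l(F)$ and $\theta_l(F)+\theta_l(K\cup B)$, so

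$$\theta_l(F)-2<t_l<\theta_l(F)+\theta_l(K\cup B)+2 .$$

Dividing by $w_l$ gives

$$|\tau_l-\varphi(F)|\le\frac1R+\frac{45}8\beta+\frac2{w_l}\le7\beta .$$

By Definition 3, a node has at most $(14\beta+s^{-1/3})D\le16\beta D$ such children. ∎

### 6.2 Proof of Theorem 2

We take $s_0$ large, so that $m\ge s_0^4$ is large too.

**The random network.** Choose $L=\lfloor m/200\rfloor$ *receivers* and a disjoint set of $M=\lceil100Ls/D\rceil$ *senders*. Receiver $j\in\{1,\dots,L\}$ has unit weights and threshold

$$t_j=\frac s4+\frac{js}{2L}.$$

The parent sets $S_j$ are independent uniform $s$-subsets of the senders. There are no other edges.

Call a receiver *bad* if it shares two parents with another receiver, or if one of its parents violates condition 2 of Definition 3. The first event has probability at most $Ls^4/(2M^2)\le1/50$, since $s^2D^2\le m$.

For the second event, condition on $S_j$ and fix $i\in S_j$. Every subinterval of $[0,1]$ of length at most $s^{-1/3}$ lies in one of at most $s$ fixed intervals of length $2s^{-1/3}$. Each fixed interval contains at most $5Ls^{-1/3}$ of the values $\tau_l$. The number of other children of $i$ in it is thus binomial with mean at most $Ds^{-1/3}/20$. By Chernoff's bound, this number reaches $Ds^{-1/3}/2$ with probability at most $2^{-Ds^{-1/3}/2}$. Hence

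$$\mathbb P(j\text{ is bad})\le\tfrac1{50}+s^2\,2^{-s^{2/3}/2}\le\tfrac14 .$$

Let $\mathcal B$ be the set of bad receivers, and delete all edges into $\mathcal B$. The *pruned* network is spread and has overlaps at most $1$. Its out-degrees are at most $D$, because $[\frac14,\frac34]$ is covered by at most $s^{1/3}$ intervals of length $s^{-1/3}$. Running a successful learner on the pruned network therefore gives $\mathbb P(\hat S_j=S_j)\ge\frac12$ for every receiver $j$, where $S_j$ is its parent set before pruning.

**The information needed.** Let $\omega$ be the learner's internal randomness, and let $X^a\in\{0,1\}^M$ be its $a$-th source set, restricted to the senders. Let $Y^a\in\{0,1\}^L$ be the responses of all receivers to $X^a$ in the *unpruned* network. The learner's observations are determined by $\omega$, $\mathcal B$ and the $Y^a$, since the receivers in $\mathcal B$ simply respond $0$. In particular, $X^a$ is a function of $(\omega,\mathcal B,Y^1,\dots,Y^{a-1})$.

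Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Fano's inequality, the independence of the $S_j$ and the chain rule give

$$
L\Big(\tfrac12\log\tbinom Ms-\log2\Big)\le\mathsf I\big((S_j)_j;\,\mathcal B,Y^1,\dots,Y^n\mid\omega\big)\le L\log2+\sum_{a=1}^n\mathsf H(Y^a\mid X^a).
$$

Since $\log\binom Ms\ge s\log(M/s)\ge\frac s2\log m$, we obtain

$$\sum_{a=1}^n\mathsf H(Y^a\mid X^a)\ge\tfrac18\,Ls\log m.\tag{5}$$

**The information in one measurement.** Fix $a$ and omit it. We can write $Y=y(X)$, where

$$y_j(x)=\mathbf 1\Big\{\sum_{i\in S_j}x_i+\xi_j\ge t_j\Big\}.$$

Here $\xi_j=0$ under (LT), and the $\xi_j$ are fresh independent standard logistic variables under (LOG).

For $x\in\{0,1\}^M$, let $u(x)=s\|x\|_1/M$. Define a predicted response and a cost for departing from it:

$$
y_j^0(x)=\mathbf 1\{u(x)\ge t_j\},\qquad c_j(x)=\frac{(t_j-u(x))^2}{4s},\qquad\Phi(x,y)=\sum_{j:\,y_j\ne y^0_j(x)}c_j(x).
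$$

The thresholds have spacing $s/(2L)$. Comparison with a Gaussian integral shows that, for every $x$ and every $\gamma\in(0,1]$,

$$\sum_je^{-\gamma c_j(x)}\le1+\frac{2L}s\sqrt{\frac{4\pi s}\gamma}\le\frac{8L}{\sqrt{\gamma s}}.\tag{6}$$

Fix $x$ and put $v=|t_j-u(x)|\le s$. If $y_j(x)\ne y_j^0(x)$, then either the number of source parents or $\xi_j$ deviates from its mean by at least $v/2$, in a specified direction. Hoeffding's inequality holds for sampling without replacement (Hoeffding, 1963), so

$$\mathbb P\big(y_j(x)\ne y_j^0(x)\big)\le e^{-v^2/(2s)}+e^{-v/2}\le2e^{-2c_j(x)}.$$

For fixed $x$, these events are independent across $j$. Using (6),

$$\mathbb E\,e^{\Phi(x,y(x))}\le\prod_j\big(1+2e^{-c_j(x)}\big)\le e^{16L/\sqrt s}.$$

For a non-adaptive learner, $X$ is independent of the network and of $\xi$. Jensen's inequality then gives

$$\mathbb E\,\Phi(X,Y)\le16L/\sqrt s.\tag{7}$$

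For an adaptive learner, $X$ may depend on the network. However it is chosen,

$$\mathbb E\,\Phi(X,Y)\le\log\sum_{x\in\{0,1\}^M}\mathbb E\,e^{\Phi(x,y(x))}\le M+16L/\sqrt s.\tag{8}$$

Now compare the law of $Y$ given $X=x$ with the distribution proportional to $e^{-\gamma\Phi(x,y)}$. Its normalizing constant is $\prod_j(1+e^{-\gamma c_j(x)})$. Nonnegativity of relative entropy and (6) give

$$\mathsf H(Y\mid X)\le\gamma\,\mathbb E\,\Phi(X,Y)+\frac{8L}{\sqrt{\gamma s}}.\tag{9}$$

**Conclusion.** For a non-adaptive learner, take $\gamma=1$. By (7) and (9), $\mathsf H(Y\mid X)\le24L/\sqrt s$. Then (5) gives $n\ge\frac1{192}s^{3/2}\log m$.

For an adaptive learner, let $\Lambda=\min\{D^{1/3},s^{1/2}\}$ and take $\gamma=\Lambda^2/s$. Since $M\le101Ls/D$ and $\Lambda^3\le D$, we have $\gamma M\le101L/\Lambda$. By (8) and (9), $\mathsf H(Y\mid X)\le125L/\Lambda$. Then (5) gives $n\ge\frac1{1000}\,s\Lambda\log m$. ∎
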